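\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Ropt}{R^*_{\mathrm{opt}}}
\newcommand{\Px}{\mathcal{P}_x}
\newcommand{\boldl}{\boldsymbol{l}}

\begin{document}
\title{A Short Proof of the Tight Bounds on\\
Minimum Maximum Pointwise Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Baer's tight bounds on the minimum
maximum pointwise redundancy of binary prefix codes for a finite source
whose largest probability is known.  The proof uses only the Kraft
inequality.  The optimal redundancy is shown to be the median of three
numbers, one fixed by the known probability and two that each range
over an interval of unit length.  Both bounds and their tightness
follow together, as does the stronger fact that every value between
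the bounds is attained.
\end{abstract}

\section{Introduction}

Consider a source with finitely many symbols $1,\ldots,n$, whose
probabilities $p(1)\geq\cdots\geq p(n)>0$ sum to~$1$.  A binary prefix
code gives symbol $i$ a codeword of positive integer length $l(i)$ in
such a way that no codeword is an initial segment of another.  By
Kraft's theorem \cite{Kraft}, a prefix code with length vector $\boldl$
exists if and only if
\begin{equation}
\sum_{i=1}^n 2^{-l(i)}\leq 1.
\label{kraft}
\end{equation}
This is the only outside result that our proofs use.

With $\lg\triangleq\log_2$, the pointwise redundancy of symbol $i$ is
$l(i)+\lg p(i)$.  Huffman coding \cite{Huff} minimizes its mean.
Drmota and Szpankowski \cite{DrSz} minimized its largest value instead,
obtaining
$$\Ropt(p)\triangleq\min_{\boldl}\max_{i}\,(l(i)+\lg p(i)),$$
where the minimum is subject to (\ref{kraft}).  Their method tests
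candidate redundancies against the Kraft inequality.  The same problem
is solved by Golumbic's variant of the Huffman algorithm \cite{Golu}.

For either objective the optimal redundancy lies in $[0,1)$, the upper
bound coming from Shannon's lengths $\lceil-\lg p(i)\rceil$
\cite{Shan}, and more can be said when one probability is known.  For
the mean, such results are found in \cite{Gall,MoAb,YeYe,MPK}, among
others.  For the maximum, Baer \cite[Theorem~1]{Baer08} determined
tight upper and lower bounds for every value of~$p(1)$.

Baer's proof relies on the optimality of the Huffman-like algorithm.
It establishes four properties of that algorithm by induction,
including a condition under which it builds a complete tree, and then
shows tightness with five families of distributions, each for its own
range of~$p(1)$.  The journal version \cite{Baer11a} keeps this approach
and extends the bounds to a known symbol of any rank.  In
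\cite{Baer11b} the inequalities are recovered as limits of bounds on
exponential redundancy, with reference to \cite{Baer11a} for the
tightness of the limiting bounds.

The proof given here involves no algorithm, code tree, or induction,
and it has one construction in place of five.  Several ingredients are
borrowed.  Fixing $l(1)$ and then minimizing over it is how the lower
bound is organized in \cite{Baer08}.  The rescaled Shannon lengths in
Lemma~\ref{tail} are those of Ye and Yeung \cite{YeYe}, which also give
the upper bound in \cite{Baer08}.  Subdividing the other symbols until
the known one is the most probable is a device used for the mean by
Mohajer, Pakzad, and Kakhbod \cite{MPK}.  What we add is the exact range
in Lemma~\ref{tail} and the median formula (\ref{median}), which
together remove the need to treat tightness range by range.

The next section proves the lemma and deduces Baer's theorem, in a form
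that identifies all possible values of $\Ropt(p)$.  His bounds on
$l(1)$ are then obtained as a by-product.

\section{Bounds on Maximum Pointwise Redundancy}

If $p(1)=1$, then $l(1)=1$ is optimal and $\Ropt(p)=1+\lg p(1)$.  From
now on, fix $x\in(0,1)$ and let $\Px$ be the set of distributions, on
any finite number of symbols, with largest probability $p(1)=x$.

Call symbols $2,\ldots,n$ the \textit{tail}.  Choosing $l(1)=\mu\geq1$
leaves the tail a \textit{budget} of $1-2^{-\mu}$ in (\ref{kraft}).
The best that the tail can do within this budget is
\begin{align*}
T_\mu(p)\triangleq\min\Bigl\{&\max_{i\geq2}\,(l(i)+\lg p(i)):\\
&\sum_{i\geq2}2^{-l(i)}\leq1-2^{-\mu}\Bigr\},
\end{align*}
which is nonincreasing in $\mu$, since the budget grows with~$\mu$.
Let
$$b_\mu\triangleq\lg\frac{1-x}{1-2^{-\mu}},$$
and set $T_0(p)=b_0=\infty$, as nothing fits in a budget of zero.  The
following lemma is the familiar unit-sized bound, applied to the tail,
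together with its converse.

\begin{lemma}
For each integer $\mu\geq1$, the set of values taken by $T_\mu$ on
$\Px$ is exactly $[b_\mu,b_\mu+1)$.
\label{tail}
\end{lemma}

\begin{IEEEproof}
Write $K=1-2^{-\mu}$ and $b=b_\mu$, so that the tail has total
probability $1-x=2^bK$.

\textit{Upper bound}: The lengths $l(i)=\lceil b-\lg p(i)\rceil$,
$i\geq2$, have Kraft sum at most $2^{-b}(1-x)=K<1$.  They are therefore
positive and within budget, and each has $l(i)+\lg p(i)<b+1$.

\textit{Lower bound}: If lengths within budget have
$l(i)+\lg p(i)\leq t$ for all $i\geq2$, then summing
$p(i)\leq2^t2^{-l(i)}$ gives $2^bK\leq2^tK$, so $t\geq b$.

\textit{Attainment}: Given $t\in[b,b+1)$, put $c=2^{-t}(1-x)$, so that
$K/2<c\leq K$.  Take an integer $k\geq\mu$ large enough that
$$2^{t-k}\leq x\quad\mbox{and}\quad 2^{-k}\lfloor2^kc\rfloor>K/2.$$
Cut the mass $1-x$ into $\lfloor2^kc\rfloor$ symbols of probability
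$2^{t-k}$ and, if anything remains, one smaller symbol.  This is the
tail of some $p\in\Px$.  Because $2^kK$ is an integer, the tail has
$\lceil2^kc\rceil\leq2^kK$ symbols.  Giving them all length $k$ is thus
within budget, and $T_\mu(p)\leq t$.  To do better, every symbol of
probability $2^{t-k}$ would need length at most $k-1$, for a Kraft sum
of at least $2^{1-k}\lfloor2^kc\rfloor>K$.  Hence $T_\mu(p)=t$.
\end{IEEEproof}

The main theorem follows by applying the lemma to two consecutive
values of~$\mu$.

\begin{theorem}
Let $x\in(0,1)$ and $\lambda\triangleq\lceil-\lg x\rceil$.  The set of
values taken by $\Ropt$ on $\Px$ is the single point $1+\lg x$ if
$x\geq2/3$, and is the interval $[1+\lg x,\,2+\lg(1-x))$ if
$1/2\leq x<2/3$.  If $x<1/2$, so that $\lambda\geq2$, it is as follows:
$$
\begin{array}{ll}
\quad x & \quad\mbox{values of }\Ropt \\
\hline
& \\[-7pt]
\left[\frac{1}{2^\lambda},\frac{1}{2^\lambda-1}\right) &
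\left[\lambda+\lg x,\ 1+\lg\frac{1-x}{1-2^{-\lambda}}\right) \\[7pt]
\left[\frac{1}{2^\lambda-1},\frac{2}{2^\lambda+1}\right) &
\left[\lg\frac{1-x}{1-2^{1-\lambda}},\
1+\lg\frac{1-x}{1-2^{-\lambda}}\right) \\[7pt]
\left[\frac{2}{2^\lambda+1},\frac{1}{2^{\lambda-1}}\right) &
\left[\lg\frac{1-x}{1-2^{1-\lambda}},\ \lambda+\lg x\right]
\end{array}
$$
In particular, the bounds are tight for every $x$: closed endpoints are
achieved, and open endpoints are approached but never achieved.
\label{main}
\end{theorem}

\begin{IEEEproof}
Let $a\triangleq\lambda+\lg x$.  Since $2^{-\lambda}\leq
x<2^{1-\lambda}$,
\begin{equation}
0\leq a<1\quad\mbox{and}\quad b_\lambda\leq0<b_{\lambda-1}.
\label{signs}
\end{equation}
Thus, by Lemma~\ref{tail}, every $p\in\Px$ has $T_\lambda<1$ and
$T_{\lambda-1}>0$, where we omit the argument~$p$.

\textit{Median formula}: Grouping codes by $\mu=l(1)$ gives
\begin{equation}
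\Ropt=\min_{\mu\geq1}\,\max(\mu+\lg x,\,T_\mu).
\label{split}
\end{equation}
The term with $\mu=\lambda$ is $\max(a,T_\lambda)<1$.  A term with
$\mu>\lambda$ is at least $a+1\geq1$, and so is never the least.  A
term with $\mu<\lambda$ equals $T_\mu$, because
$\mu+\lg x<0<T_{\lambda-1}\leq T_\mu$.  Hence
$\Ropt=\min(T_{\lambda-1},\max(a,T_\lambda))$, which covers $\lambda=1$
because $T_0=\infty$.  As $T_\lambda\leq T_{\lambda-1}$, this is the
median of the three numbers:
\begin{equation}
\Ropt=\begin{cases}
T_{\lambda-1}, & T_{\lambda-1}<a,\\
a, & T_\lambda\leq a\leq T_{\lambda-1},\\
T_\lambda, & T_\lambda>a.
\end{cases}
\label{median}
\end{equation}

\textit{Range}: By (\ref{median}), the values of $\Ropt$ below $a$ are
exactly the values of $T_{\lambda-1}$ below $a$, and its values above
$a$ are exactly those of $T_\lambda$ above~$a$.  By Lemma~\ref{tail}
and (\ref{signs}), these two sets are $[b_{\lambda-1},a)$ and
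$(a,b_\lambda+1)$, either of which may be empty.  The value $a$ occurs
too.  If $b_{\lambda-1}\leq a$, the lemma supplies a $p$ with
$T_{\lambda-1}=a$.  Otherwise it supplies one with
$T_\lambda=b_\lambda$, and then
$T_\lambda\leq a<b_{\lambda-1}\leq T_{\lambda-1}$.  The set of values
of $\Ropt$ is therefore
\begin{equation}
[b_{\lambda-1},a)\,\cup\,\{a\}\,\cup\,(a,b_\lambda+1).
\label{range}
\end{equation}

To write this as in the statement, note that
\begin{equation}
2^{a-b_{\lambda-1}}=\frac{(2^\lambda-2)x}{1-x},\quad
2^{a-b_\lambda}=\frac{(2^\lambda-1)x}{1-x}.
\label{ratios}
\end{equation}
So (\ref{range}) begins at $b_{\lambda-1}$ if $x\geq1/(2^\lambda-1)$,
and at $a$ otherwise.  It ends at $a$, included, if
$x\geq2/(2^\lambda+1)$, and at $b_\lambda+1$, excluded, otherwise.  For
$\lambda\geq2$ this is the table.  For $\lambda=1$ the two thresholds
are $1$ and $2/3$, which gives the two cases with $x\geq1/2$.
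\end{IEEEproof}

The three rows of the table thus record which cases of (\ref{median})
can occur.  For an example of a value strictly between the bounds, let
$x=0.35$, so that $\lambda=2$, $a=\lg1.4$, and the range is
$[\lg1.3,\lg(26/15))$.  With $\mu=2$, $t=\lg1.6$, and $k=5$, the lemma
produces a tail of thirteen symbols of probability $0.05$.  This source
has $T_2=t>a$, and hence $\Ropt=\lg1.6$.

Neither the two bounds in Lemma~\ref{tail} nor (\ref{median}) used the
fact that symbol $1$ is the most probable.  Theorem~\ref{main}
therefore also holds for the larger class of finite sources having some
symbol of probability $x$, which is the setting of
\cite[Theorem~1]{Baer11a}.

The bounds on the first codeword length in \cite[Theorem~2]{Baer08} can
be read from the same argument.

\begin{theorem}
Let $x\in(0,1)$ and let $\nu$ be a positive integer.
\begin{enumerate}
\item If $x\geq2^{-\nu}$, then all optimal codes for every $p\in\Px$
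have $l(1)\leq\nu$.  Otherwise, there is a $p\in\Px$ for which none
does.
\item If $x\leq1/(2^\nu-1)$, then every $p\in\Px$ has an optimal code
with $l(1)\geq\nu$.  Otherwise, there is a $p\in\Px$ that has none.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The values of $l(1)$ in optimal codes are the minimizers $\mu$ in
(\ref{split}).  We have seen that none exceeds $\lambda$ and that
$\lambda-1$ or $\lambda$ is among them.

For the first part, $x\geq2^{-\nu}$ means $\lambda\leq\nu$, which gives
the bound.  If instead $\lambda>\nu$, Lemma~\ref{tail} and
(\ref{signs}) supply a $p$ with $T_{\lambda-1}\geq1$, for which
$\lambda$ is the only minimizer.

For the second part, if $\lambda>\nu$, then $x<1/(2^\nu-1)$ and some
minimizer is at least~$\nu$.  If $\lambda<\nu$, then
$x\geq2^{1-\nu}>1/(2^\nu-1)$ and no minimizer is at least~$\nu$.  If
$\lambda=\nu$, then by (\ref{ratios}) the condition $x\leq1/(2^\nu-1)$
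says that $a\leq b_{\lambda-1}$.  When it holds,
$\max(a,T_\lambda)\leq T_{\lambda-1}$, so $\lambda$ is a minimizer.
When it fails, (\ref{range}) gives a $p$ with $\Ropt(p)<a$, which
forces $l(1)<\lambda$.
\end{IEEEproof}

Finally, consider codes over $D\geq2$ letters, for which the Kraft
inequality is $\sum_iD^{-l(i)}\leq1$.  The proofs of Lemma~\ref{tail},
(\ref{median}), and (\ref{range}) apply as written once all powers and
logarithms are taken to base $D$ and $K/2$ is replaced by~$K/D$.  With
these changes, (\ref{range}) is also the exact range of the optimal
$D$-ary redundancy, and the two thresholds for $x$ become
$1/(D^\lambda-D+1)$ and $D/(D^\lambda+D-1)$.

\end{document}
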